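# A Short Proof of the Utility Theorem for Runtime Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When algorithms differ only in their runtimes and may be cut off at a random captime, which scoring functions describe our preferences among them? The main theorem of Graham, Leyton-Brown and Roughgarden answers that, under six axioms, the score is the expectation of an essentially unique decreasing utility function. We give a three-paragraph proof in which existence, shape and uniqueness all come from one indifference. The published statement needs care: its axioms, read literally, are contradictory, and its additive constant must be allowed to depend on the captime. The literal statement therefore has a two-line vacuous proof, which we record. Our main proof uses consistent hypotheses, and we show that it covers all preferences for which the proposed utility function works.

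## 1. Introduction

Suppose that we must write down a scoring rule for algorithms before learning how long they will be allowed to run. We know how we rank the algorithms, and we want expected scores to reproduce that ranking. How much freedom do we have? A small case contains the answer.

**Example 1.1 (Two deadlines).** A fair coin decides whether we get one hour or three, and we care only about finishing in time. Algorithm $A$ always takes two hours. Algorithm $B$ tosses its own fair coin and either answers at once or runs forever. Each succeeds half the time, so we are indifferent between them. Let failure earn nothing, and let success earn $a$ points under the short deadline and $b$ points under the long one. Then $A$ scores $b/2$ and $B$ scores $(a+b)/4$, which forces $a=b$. On the other hand, we may give every algorithm a bonus whenever the deadline is long, since this changes no ranking.

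Comparing an algorithm with an all-or-nothing gamble has done two jobs here. It told us what the algorithm is worth, and it told us which scoring rules are admissible. The same comparison proves the general result, Theorem 2.8 of Graham et al. (2023a).

That theorem adapts the expected utility theory of von Neumann and Morgenstern (1944), and it motivates a line of work on algorithm configuration (Graham et al., 2023b; Graham and Leyton-Brown, 2024; Graham et al., 2025). The only earlier proof known to us is the original one. We share its first step, which replaces each outcome by a gamble between the best and worst outcomes. This device is classical (Luce and Raiffa, 1957; see also Bonanno, 2015, Section 4.3). Uniqueness up to a common scale and state-dependent offsets is also familiar, from state-dependent expected utility (Fishburn, 1970; Karni and Schmeidler, 2016). Here the captime plays the role of the state. Our proofs invoke no result from these works.

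The simplification comes after the first step. To prove uniqueness, the original argument returns to the axioms, obtains a second gamble from Continuity, and then identifies its weight. We keep the first gamble and score it. This gives a product formula, and uniqueness follows from two substitutions involving only deterministic algorithms. The first substitution already gives the pointwise formula at which the original proof stops. The second, which is Example 1.1, closes a gap in that proof.

Section 2 states the axioms and the theorem. Section 3 explains how the statement relates to the published one and shows that nothing has been lost. All proofs are in Appendix A.

## 2. Preferences Over Runtime Distributions

An algorithm $A$ is a probability distribution over runtimes $t\in[0,\infty]$. A captime $\kappa\in(0,\infty)$ is drawn independently from a distribution $K$. We write $\delta_x$ for the point mass at $x$, and abbreviate $\mathbb E_{t\sim A,\kappa\sim K}[f(t,\kappa)]$ to $\mathbb E_{A,K}[f]$. As is implicit in the original statement, functions of $(t,\kappa)$, including $p$ below, are taken to be measurable, and candidate utility functions have finite expectations.

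Each $K$ comes with a weak preference relation $\succeq_K$ on algorithms, with strict part $\succ_K$ and symmetric part $\simeq_K$. The mixture $[r:A,(1-r):B]$ runs $A$ with probability $r$ and otherwise runs $B$. The compound $[M(t,\kappa)\mid t\sim A,\kappa\sim K]$ samples $(t,\kappa)$ and then runs the algorithm $M(t,\kappa)$. Our all-or-nothing gambles are

$$L_r=[r:\delta_0,\,(1-r):\delta_\infty],\qquad 0\le r\le 1.$$

The axioms keep the names and numbers that Graham et al. (2023a) gave them. The second and fourth are restricted to the gambles $L_r$, and the others are unchanged.

**Axiom 2.1 (Transitivity).** Each relation $\succeq_K$ is transitive.

**Axiom 2.2 (Monotonicity).** $L_r\succeq_K L_s$ exactly when $r\ge s$.

The published, *unrestricted* version requires of every pair $A\succeq_K B$ that $[r:A,(1-r):B]\succeq_K[s:A,(1-s):B]$ exactly when $r\ge s$. Ours is the case $A=\delta_0$, $B=\delta_\infty$, whose premise is supplied by Eagerness below.

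**Axiom 2.3 (Continuity).** Whenever $A\succeq_K B\succeq_K C$, some $r\in[0,1]$ satisfies $B\simeq_K[r:A,(1-r):C]$.

**Axiom 2.4 (Independence).** Let each $M(t,\kappa)$ be one of the gambles $L_r$, with $\delta_t\simeq_{\delta_\kappa}M(t,\kappa)$ for all $t,\kappa$. Then $A\simeq_K[M(t,\kappa)\mid t\sim A,\kappa\sim K]$ for all $A,K$.

The unrestricted version lets $M(t,\kappa)$ be any algorithm. The restriction is due to Graham et al. (2023a, footnote 7). The last two axioms concern time.

**Axiom 2.5 (Eagerness).** Every $A$ supported in $[t,t']$ satisfies $\delta_t\succeq_K A\succeq_K\delta_{t'}$.

**Axiom 2.6 (Relevance).** If $t<\kappa\le t'$, then $\delta_t\succ_{\delta_\kappa}\delta_{t'}$.

We also make explicit the *capping convention*, which says that a run that is cut off is as good as one that never ends:

$$\delta_t\simeq_{\delta_\kappa}\delta_\infty\qquad\text{for } t\ge\kappa.$$

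The original proof assumes this tacitly when it applies Independence, whose premise includes the pairs with $t\ge\kappa$.

**Definition 2.7.** For $t<\kappa$, let $p(t,\kappa)$ be the number $r$ with $\delta_t\simeq_{\delta_\kappa}L_r$. For $t\ge\kappa$, let $p(t,\kappa)=0$.

Such an $r$ exists by Eagerness and Continuity, and it is unique by Transitivity and Monotonicity. Since $L_0=\delta_\infty$, the capping convention gives

$$\delta_t\simeq_{\delta_\kappa}L_{p(t,\kappa)}\qquad\text{for all }t,\kappa.\tag{1}$$

We say that $u$ *represents* our preferences if, for all $A$, $B$ and $K$,

$$A\succeq_K B\iff \mathbb E_{A,K}[u]\ge\mathbb E_{B,K}[u].\tag{2}$$

**Theorem 2.8.** *Under Axioms 2.1–2.6 and the capping convention, $u$ represents our preferences if and only if*

$$u(t,\kappa)=c_1\,p(t,\kappa)+c_0(\kappa)$$

*for a constant $c_1>0$ and a function $c_0$. Moreover:*

1. $p(0,\kappa)=1$;
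2. $p(t,\kappa)\ge p(t',\kappa)$ *whenever* $t\le t'$;
3. $p(t,\kappa)>0$ *whenever* $t<\kappa$;
4. $p(\kappa,\kappa)=0$.

Necessarily $c_0(\kappa)=u(\infty,\kappa)$. So the published conclusion, with $c_0$ constant, holds word for word among functions $u$ that give nontermination the same value at every captime.

The proof in Appendix A rests on the fact that $A$ is indifferent to the gamble with success probability $\mathbb E_{A,K}[p]$. Ranking these gambles shows that $p$ represents our preferences, which determines its shape. Scoring them with $u$ gives uniqueness.

## 3. The Effect of Different Readings of the Axioms

Theorem 2.8 departs from the published wording in its restricted axioms, its explicit capping convention and its offset. This section accounts for these differences. The proof of Theorem 2.8 uses none of it.

### 3.1. The Case of the Unrestricted Axioms

We begin with the statement exactly as published.

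**Theorem 3.1.** *Under the six axioms, with Monotonicity and Independence unrestricted and without the capping convention, the conclusion of Theorem 2.8 holds with $c_0$ a constant.*

This is true only because unrestricted Monotonicity fails when an algorithm is mixed with itself, so that no preferences satisfy the hypotheses. No other choice of axioms could make the literal conclusion hold nonvacuously.

**Example 3.2 (Captime-dependent offset).** The published conclusion implies that $p$ represents our preferences. Then so does $u(t,\kappa)=p(t,\kappa)+e^{-\kappa}$, because the extra term cancels in (2). But $u(\kappa,\kappa)=e^{-\kappa}$ varies while $p(\kappa,\kappa)=0$. Hence $u$ is not $c_1p+c_0$ for any constants, and no preferences satisfy the published conclusion.

The gap in the original proof is in its last step. It sets $c_1=\mathbb E_{\kappa\sim K}[u(0,\kappa)-u(\infty,\kappa)]$ and $c_0=\mathbb E_{\kappa\sim K}[u(\infty,\kappa)]$, and then treats both as fixed while varying $K$. Theorem 2.8 shows that $c_1$ is indeed independent of $K$. Example 3.2 shows that $c_0$ need not be.

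Independence must be restricted as well.

**Example 3.3 (Unrestricted Independence).** Suppose that $p$ represents our preferences and has properties 1–4. Let $M(1,1)=\delta_\infty$, and let $M(t,\kappa)=\delta_t$ elsewhere. Then $\delta_t\simeq_{\delta_\kappa}M(t,\kappa)$ for all $t,\kappa$. Take $A=\delta_1$ and $K$ uniform on $\{1,2\}$. The compound is $[\frac12:\delta_\infty,\frac12:\delta_1]$, which scores $p(1,2)/4$, whereas $A$ scores $p(1,2)/2$. Since $p(1,2)>0$, unrestricted Independence fails.

### 3.2. The Case of the Restricted Axioms

Once the contradiction is removed, the capping convention cannot be dropped.

**Example 3.4 (Ignoring the captime).** Rank algorithms by $\mathbb E_{t\sim A}[e^{-t}]$ under every $K$. The gamble $L_r$ scores $r$, and Axioms 2.1–2.6 hold. Yet $\delta_\kappa\succ_{\delta_\kappa}\delta_\infty$, while Definition 2.7 gives both algorithms the value $0$. So $p$ does not represent these preferences.

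With the convention, our hypotheses are necessary as well as sufficient.

**Theorem 3.5.** *Let $v(t,\kappa)\in[0,1]$ have properties 1–4. The preferences represented by $v$ satisfy Axioms 2.1–2.6 and the capping convention, and their function $p$ equals $v$.*

Taking $v(t,\kappa)=\mathbf 1[t<\kappa]$ shows that the hypotheses are consistent. It also follows that any repair of the published axioms under which $p$ is a utility function of the stated shape implies our hypotheses. Theorem 2.8 therefore applies under every such repair.

## 4. Conclusion

The utility theorem for runtime distributions follows from one indifference, between an algorithm and an all-or-nothing gamble. Beyond the definition of $p$, the proof needs one application of Independence and no further appeal to Continuity. It also identifies exactly how much freedom a scoring rule has: one positive scale shared by all captimes, and a separate offset for each.

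## A. Proofs of Theorems

**Theorem 2.8:** Under Axioms 2.1–2.6 and the capping convention, the representing functions are exactly those of the form $c_1p(t,\kappa)+c_0(\kappa)$ with $c_1>0$, and $p$ has properties 1–4.

*Proof.* The compound of the gambles $L_{p(t,\kappa)}$ has mass $\mathbb E_{A,K}[p]$ at $0$ and the rest at $\infty$. So (1) and Independence give

$$A\simeq_K L_{\mathbb E_{A,K}[p]}.\tag{3}$$

By Transitivity, two algorithms compare as their gambles do, and Monotonicity orders gambles by their subscripts. Thus $p$ represents our preferences. So does $c_1p+c_0(\kappa)$ for $c_1>0$, since the offset cancels in (2).

In particular, $p(\cdot,\kappa)$ ranks the point masses under captime $\kappa$. Eagerness then gives property 2, and Relevance gives $p(t,\kappa)>p(\kappa,\kappa)=0$ for $t<\kappa$, which covers properties 3 and 4. Property 1 holds because $\delta_0=L_1$.

Now let $u$ represent our preferences. Subtracting $c_0(\kappa)=u(\infty,\kappa)$ preserves (2), so assume $u(\infty,\kappa)=0$. Put $a(\kappa)=u(0,\kappa)$, which is positive by Relevance. The two sides of (3) receive equal scores under $u$, so

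$$\mathbb E_{A,K}[u]=\mathbb E_{A,K}[p]\cdot\mathbb E_{\kappa\sim K}[a(\kappa)].\tag{4}$$

Substituting $A=\delta_t$ and $K=\delta_\kappa$ gives $u(t,\kappa)=p(t,\kappa)\,a(\kappa)$. Next, for $\kappa<\kappa'$, substitute $A=\delta_\kappa$ and $K$ uniform on $\{\kappa,\kappa'\}$. Since $p(\kappa,\kappa)=0$, equation (4) becomes

$$\frac{p(\kappa,\kappa')}{2}\,a(\kappa')=\frac{p(\kappa,\kappa')}{2}\cdot\frac{a(\kappa)+a(\kappa')}{2}.$$

As $p(\kappa,\kappa')>0$, we get $a(\kappa)=a(\kappa')$. Hence $a$ is a constant $c_1>0$ and $u=c_1p$. ∎

**Theorem 3.1:** Under the unrestricted axioms, the conclusion of Theorem 2.8 holds with $c_0$ a constant.

*Proof.* Eagerness gives $\delta_0\succeq_K\delta_0$. Unrestricted Monotonicity with $A=B=\delta_0$, $r=0$ and $s=1$ then gives $0\ge1$. No preferences satisfy the hypotheses, so the statement holds vacuously. ∎

**Theorem 3.5:** Preferences represented by a $[0,1]$-valued function $v$ with properties 1–4 satisfy Axioms 2.1–2.6 and the capping convention, and have $p=v$.

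*Proof.* Properties 2 and 4 and nonnegativity give $v(t,\kappa)=0$ for $t\ge\kappa$. This yields the capping convention and, with property 3, Relevance. With property 1, it shows that $L_r$ scores $r$ under every $K$, which yields Monotonicity and $p=v$.

Scores are real numbers and are affine in mixtures, so Transitivity and Continuity hold. Eagerness follows by taking expectations in property 2. Finally, the premise of Independence forces $M(t,\kappa)=L_{v(t,\kappa)}$. The compound is then $L_{\mathbb E_{A,K}[v]}$, which has the same score as $A$. ∎
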